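\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,centering,scale=0.7]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mv}{\mathsf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A pathwise proof of well-posedness for stochastic\\
FitzHugh-Nagumo equations on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
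\maketitle

\begin{abstract}
  We give a short proof of the well-posedness theorem of Bonaccorsi,
  Marinelli and Ziglio for reaction-diffusion equations on a finite
  network, with a continuous quasi-decreasing drift of polynomial
  growth and additive L\'evy noise in the dynamic node conditions.
  Summation by parts shows that the stochastic convolution is bounded,
  path by path, in terms of the supremum of the noise. One comparison
  lemma then gives existence, uniqueness and Lipschitz dependence for
  all square integrable initial data. The drift of the solution is
  integrable in time with values in $L^1$. It is integrable with values
  in $L^2$ if the initial datum is bounded or the growth exponent is at
  most five, and an example shows that this can fail otherwise.
\end{abstract}

\section{Introduction}
This paper is concerned with a system of reaction-diffusion equations
on the edges of a finite graph, coupled through dynamic Kirchhoff
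conditions that are perturbed by a L\'evy process. The system was
proposed by Bonaccorsi, Marinelli and Ziglio \cite{BMZ} as a model of a
network of neurons receiving random impulses, the typical reaction term
being the FitzHugh-Nagumo cubic. Their main theorem asserts that there
is a unique mild solution, and that it depends on the initial datum in
a Lipschitz way. Our aim is to prove this by elementary means.

The proof in \cite{BMZ} shows that the whole drift is maximal monotone,
estimates the regularized equations by It\^o's formula, extracts weak
limits and identifies them by monotonicity. It\^o's formula and weak
limits are also the basis of the variational theory for equations with
jumps, see Gyöngy \cite{Gy}, Brze\'zniak, Liu and Zhu \cite{BLZ}, and
Marinelli and Scarpa \cite{MS}. The semigroup approach of Marinelli and
R\"ockner \cite{MR} uses a maximal inequality for Poisson stochastic
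convolutions in $L^p$ spaces. Networks with multiplicative Gaussian
noise are treated by Kov\'acs and Sikolya \cite{KS}, through stochastic
equations in Banach spaces.

A more direct method is to subtract the stochastic convolution and to
solve a deterministic equation for each path (see \cite{DZ,PZ}). The
works closest to ours are those of Marinelli \cite{Ma23,Ma25}, who
carries this out for monotone superposition operators on Euclidean
domains, assuming that the stochastic convolution is sufficiently
integrable or bounded. In \cite{Ma25}, general $L^2$ data are reached by
weak compactness in $L^1$ and compactness of the semigroup. The method
is discussed in \cite[\S3.3]{BMZ} too, where the authors report that
they could not verify the conditions it imposes on the stochastic
convolution.

Our main observation is that on a network the stochastic convolution is
bounded for a simple reason. An impulse changes the potential at one
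node only, the value at that node is controlled by Abel's inequality,
and between impulses the supremum norm cannot grow. We have not found
this argument in the literature. The rest follows from one comparison
lemma, which shows that the regularized solutions and their drifts
converge in norm. No It\^o formula, maximal inequality, interpolation
space, compactness argument or theorem on maximal monotone operators is
needed. The ideas in this second part are classical. The scheme of
regularizing the drift and extending by density is that of \cite{DZ}.
Adding a multiple of the identity to make the drift increasing is the
usual device of monotone iteration \cite{Sa}. The two estimates of the
lemma are parabolic forms of Kato's inequality and of the $L^1$ estimate
of Brezis and Strauss \cite{BS}.

One point in the statement requires care. The initial data in
\cite{BMZ} are continuous on the edges, but the Lipschitz estimate is
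stated for all data in $L^2$. We solve the equation for all data in
$L^2$ and every growth exponent $s$, with a drift that is integrable in
time with values in $L^1$. The drift is integrable with values in $L^2$
for bounded data and every $s$, and for all data when $s\le5$, which
includes the FitzHugh-Nagumo case. For $s>5$ and unbounded data we show
that this stronger property is false in general.

Section \ref{sec:set} describes the model and its linear part. In
section \ref{sec:3} we prove the two lemmas and then the main result,
Theorem \ref{thm:main}. The counterexample comes last and is not used
in the proof.

\section{Setting of the problem}\label{sec:set}
We fix $T>0$ and a filtered probability space
$(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with the usual
conditions. The symbol $|\cdot|$ always denotes the pointwise absolute
value, and inequalities between functions hold almost everywhere.

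The graph has vertices $\mv_1,\dots,\mv_n$ and edges
$\me_1,\dots,\me_m$. Each edge is a copy of $[0,1]$ running from the
vertex $\me_j(0)$ to the vertex $\me_j(1)$. The unknowns are a function
$u_j(t,\xi)$ on each edge and a number $p_i(t)$ at each vertex. For
$t>0$ the value of $u_j$ at an endpoint $\mv_i$ is required to be
$p_i$, and
\begin{equation}\label{eq:system}
  \partial_t u_j=(c_ju_j')'+f_j(u_j),\qquad
  \dd p_i=(-b_ip_i+C_iu)\,\dd t+\sigma_i\,\dd L_i .
\end{equation}
Here primes are derivatives in $\xi$, and the flux at $\mv_i$ is
\[
  C_iu=\sum_{j:\,\me_j(0)=\mv_i}\mu_jc_j(0)u_j'(0)
      -\sum_{j:\,\me_j(1)=\mv_i}\mu_jc_j(1)u_j'(1).
\]
The following assumptions are in force throughout.

\begin{hypothesis}\label{hp1}
  \begin{enumerate}
  \item[]
  \item The functions $c_j\in C^1([0,1])$ are strictly positive, and
    $\mu_j>0$, $\sigma_i>0$, $b_i\ge0$.
  \item The functions $f_j:\R\to\R$ are continuous, and there is
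    $\eta\ge0$ such that $u\mapsto f_j(u)-\eta u$ is nonincreasing for
    every $j$.
  \item There are $c>0$ and $s\ge1$ such that $|f_j(u)|\le c(1+|u|^s)$
    for every $j$ and $u$.
  \end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{hp2}
  $L=(L_1,\dots,L_n)$ is an $(\mathcal F_t)$-L\'evy process with
  c\`adl\`ag paths starting from $0$.
\end{hypothesis}

For the FitzHugh-Nagumo functions $f_j(u)=u(u-1)(a_j-u)$ one can take
$s=3$ and $\eta=\max_j(a_j^2-a_j+1)/3$. In \cite{BMZ} it is assumed in
addition that some $b_i$ is positive and that $L$ is a square
integrable pure jump martingale.

\subsection{The linear deterministic problem}
Let $G$ be the disjoint union of the open edges and the vertices. We
give it the finite measure that equals $\mu_j\,\dd\xi$ on $\me_j$ and
has mass one at each vertex. A pair $X=(u,p)$ is then a single function
on $G$. We write $L^q=L^q(G)$, with norm $\|\cdot\|_q$, and $\HH=L^2$,
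with inner product $\langle\cdot,\cdot\rangle$. The indicator function
$\one_i$ of $\mv_i$ is a unit vector of $\HH$.

Let $\VV$ be the space of those $(u,p)$ for which every $u_j$ is in
$H^1(0,1)$ and agrees with $p$ at both endpoints. Define
\[
  \cA(u,p)=\big(((c_ju_j')')_j,\ (-b_ip_i+C_iu)_i\big),\qquad
  D(\cA)=\{(u,p)\in\VV:\ u_j\in H^2(0,1)\ \forall j\}.
\]
The next statement is well known (cf.\ Mugnolo and Romanelli
\cite{MuRo}).

\begin{proposition}\label{prop:lin}
  The operator $\cA$ generates a self-adjoint, positivity preserving
  semigroup $\TT(t)$ on $\HH$. It acts as a contraction semigroup on
  each $L^q$, $1\le q\le\infty$, strongly continuous if $q<\infty$.
\end{proposition}
\begin{proof}
  For $X=(u,p)$ and $Y=(\tilde u,\tilde p)$ in $\VV$ set
  \[
    \fa(X,Y)=\sum_j\mu_j\int_0^1c_ju_j'\tilde u_j'\,\dd\xi
    +\sum_ib_ip_i\tilde p_i .
  \]
  This form is symmetric and nonnegative. It is closed because its form
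  norm is equivalent to the $H^1$ norm. It is densely defined because
  $\VV$ contains the test functions on the open edges and the edgewise
  affine functions with arbitrary vertex values. Integration by parts
  gives $\fa(X,Y)=-\langle\cA X,Y\rangle$ for $X\in D(\cA)$. Conversely,
  if $\fa(X,\cdot)$ is bounded in the norm of $\HH$, then
  $c_ju_j'\in H^1(0,1)$ for all $j$, so $X\in D(\cA)$. Thus $-\cA$ is
  the self-adjoint operator associated with $\fa$. Finally,
  $X\mapsto(0\vee X)\wedge1$ maps $\VV$ into itself and does not
  increase $\fa(X,X)$. By the Beurling-Deny criteria
  \cite[\S\S1.3--1.4]{Da}, the semigroup of a form with these
  properties is as stated.
\end{proof}

\begin{remark}
  Two conventions differ from the text of \cite{BMZ}. First, the
  weights $\mu_j$ do not appear in the inner product there. The
  integration by parts above shows that they are needed for the
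  self-adjointness and dissipativity used in that paper. The two norms
  are equivalent, and equal if all $\mu_j=1$. Second, our $\eta$ has the
  sign used in the main theorem of \cite{BMZ} and in its proof, which is
  opposite to the sign in the hypotheses of that paper.
\end{remark}

\section{The stochastic Cauchy problem}\label{sec:3}
For a function $X$ on $G$, let $F(X)$ be equal to $f_j(X)$ on $\me_j$
and to zero at the vertices. System \eqref{eq:system} becomes
\begin{equation}\label{eq:NL}
  \dd X=[\cA X+F(X)]\,\dd t+\sum_i\sigma_i\one_i\,\dd L_i,
  \qquad X(0)=x_0 .
\end{equation}
We put $Q=(0,T)\times G$, identify $L^1(Q)$ with $L^1(0,T;L^1)$, and
write
\[
  (\TT*h)(t)=\int_0^t\TT(t-r)h(r)\,\dd r,\qquad
  Z(t)=\sum_i\sigma_i\int_0^t\TT(t-r)\one_i\,\dd L_i(r).
\]
The stochastic convolution $Z(t)$ is well defined in $\HH$, since the
integrands are deterministic and continuous, and $L$ is the sum of a
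square integrable martingale and a process of finite variation.

\begin{definition}
  Let $q\in\{1,2\}$. An \emph{$L^q$-mild solution} of \eqref{eq:NL} is
  a predictable $\HH$-valued process $X$ such that
  $\int_0^T\|F(X(t))\|_q\,\dd t<\infty$ almost surely and, for each
  $t\in[0,T]$, almost surely
  \begin{equation}\label{eq:mild}
    X(t)=\TT(t)x_0+(\TT*F(X))(t)+Z(t).
  \end{equation}
\end{definition}

Uniqueness is meant up to modification. The case $q=2$ is the
definition of \cite{BMZ}, reading the norm there as that of $\HH$. For
the case $q=1$ see \cite{Ma25}. Every $L^2$-mild solution is
$L^1$-mild.

\subsection{The stochastic convolution}

\begin{lemma}\label{lem:Z}
  The process $Z$ has a modification such that, for every path,
  $Z-\sum_i\sigma_iL_i\one_i$ is continuous in $\HH$ and
  \[
    \sup_{t\le T}\|Z(t)\|_\infty
    \le2\sum_i\sigma_i\sup_{t\le T}|L_i(t)|.
  \]
\end{lemma}
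\begin{proof}
  By linearity we may consider one vertex $\mv_i$, with $\sigma_i=1$.
  First let $\ell$ be a right-continuous step function with $\ell(0)=0$
  and jumps $d_k$ at times $0<t_1<\dots<t_N\le T$. Put
  \[
    z(t)=\sum_{t_k\le t}d_k\,\TT(t-t_k)\one_i,\qquad
    M=2\sup_{t\le T}|\ell(t)|.
  \]
  The function
  $\kappa(t)=\langle\TT(t)\one_i,\one_i\rangle=\|\TT(t/2)\one_i\|_2^2$
  is nonincreasing, with values in $[0,1]$. The value of $z(t)$ at
  $\mv_i$ is $\sum_{t_k\le t}\kappa(t-t_k)d_k$. The weights in this sum
  are nondecreasing in $k$, and the partial sums of the $d_k$ are values
  of $\ell$. Summation by parts therefore gives
  \begin{equation}\label{eq:abel}
    |z(t)(\mv_i)|\le M\qquad\text{for all }t\le T.
  \end{equation}
  We claim that $\|z(t)\|_\infty\le M$ for all $t$. This holds for
  $t<t_1$, where $z=0$. Suppose that it holds for $t<t_k$. The jump at
  $t_k$ changes $z$ only at $\mv_i$, where \eqref{eq:abel} applies, so
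  it holds at $t_k$. It then holds until the next jump, because $\TT$ is
  contractive on $L^\infty$. The claim follows by induction. Note also
  that $z-\ell\one_i$ is continuous in $\HH$.

  Every c\`adl\`ag function $\ell$ with $\ell(0)=0$ is a uniform limit
  of such step functions. Hence the linear map $\ell\mapsto z$ extends
  to all these $\ell$, with the same bound and the same continuity
  property.

  It remains to identify the extension. Fix $t$ and $\varphi\in D(\cA)$.
  The function $\psi(r)=\langle\one_i,\TT(t-r)\varphi\rangle$ is $C^1$
  on $[0,t]$, and
  \[
    \langle z(t),\varphi\rangle
    =\psi(t)\ell(t)-\int_0^t\psi'(r)\ell(r)\,\dd r
  \]
  for step functions, hence for all $\ell$. For $\ell=L_i$ the
  right-hand side equals $\int_0^t\psi\,\dd L_i$ almost surely, by
  integration by parts. Taking $\varphi$ in a countable set dense in
  $\HH$, we get $z(t)=\int_0^t\TT(t-r)\one_i\,\dd L_i(r)$ almost surely.
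\end{proof}

From now on $Z$ denotes this modification. It is adapted and
c\`adl\`ag in $\HH$.

\subsection{The Lipschitz case}
In this subsection $\Phi$ is an operator defined like $F$, but from
functions whose difference quotients lie in $[-\lambda,\eta]$ for some
$\lambda>0$. In particular $\Phi$ is Lipschitz on $\HH$. For each path
of $Z$ and each $x\in\HH$, Picard iteration for $X-Z$ in
$C([0,T];\HH)$ gives a unique solution of
\begin{equation}\label{eq:lip}
  X=\TT(\cdot)x+\TT*\Phi(X)+Z .
\end{equation}
If $x$ is an $\mathcal F_0$-measurable random variable, then the
iterates are adapted, and so is $X$.

The estimates in the next lemma do not depend on $\lambda$. We write
$\TT_\alpha(t)=e^{\alpha t}\TT(t)$.

\begin{lemma}\label{lem:comp}
  Let $w\in L^1$ and let $U,V,h:[0,T]\to L^1$ be integrable. Suppose
  that $W=U-V$ satisfies
  \[
    W=\TT(\cdot)w+\TT*\big(\Phi(U)-\Phi(V)+h\big)\qquad\text{on }[0,T].
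  \]
  Then
  \begin{gather}
    |W(t)|\le\TT_\eta(t)|w|+(\TT_\eta*|h|)(t),\qquad t\in[0,T],
    \label{eq:kato}\\
    \|\Phi(U)-\Phi(V)\|_{L^1(Q)}
    \le\|w\|_1+\|h\|_{L^1(Q)}+2\eta\|W\|_{L^1(Q)}.
    \label{eq:L1}
  \end{gather}
\end{lemma}
\begin{proof}
  Since $(\alpha-\beta)\,\TT_\beta*\TT_\alpha=\TT_\alpha-\TT_\beta$, for
  $y\in L^1$ and $g\in L^1(Q)$ we have
  \begin{equation}\label{eq:shift}
    Y=\TT_\alpha(\cdot)y+\TT_\alpha*g\quad\Longrightarrow\quad
    Y=\TT_\beta(\cdot)y+\TT_\beta*\big(g+(\alpha-\beta)Y\big).
  \end{equation}
  Write $\Phi(U)-\Phi(V)=aW$, with $a:Q\to[-\lambda,\eta]$ measurable.
  By \eqref{eq:shift},
  \begin{equation}\label{eq:W}
    W=\TT_{-\lambda}(\cdot)w+\TT_{-\lambda}*\big((\lambda+a)W+h\big).
  \end{equation}
  As $\TT$ preserves positivity and $\lambda+a\ge0$, it follows that
  \begin{equation}\label{eq:absW}
    |W|\le\TT_{-\lambda}(\cdot)|w|
    +\TT_{-\lambda}*\big((\lambda+a)|W|+|h|\big).
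  \end{equation}
  Let $R$ be the right-hand side of \eqref{eq:kato}. Again by
  \eqref{eq:shift},
  \[
    R=\TT_{-\lambda}(\cdot)|w|
    +\TT_{-\lambda}*\big((\lambda+\eta)R+|h|\big).
  \]
  Subtracting and using $a\le\eta$, we see that $D=(|W|-R)^+$ satisfies
  $D\le(\lambda+\eta)\,\TT_{-\lambda}*D$. Gronwall's lemma for
  $\|D(t)\|_1$ gives $D=0$, which is \eqref{eq:kato}.

  Now integrate \eqref{eq:absW} over $Q$ and multiply by $\lambda$. The
  norm of $\TT_{-\lambda}(t)$ on $L^1$ is at most $e^{-\lambda t}$, so
  \[
    \lambda\int_Q|W|\le\|w\|_1+\int_Q(\lambda+a)|W|+\int_Q|h| .
  \]
  The terms containing $\lambda$ cancel, and \eqref{eq:L1} follows from
  $|a|\le2\eta-a$.
\end{proof}

\subsection{Nonlinearities of FitzHugh-Nagumo type}

\begin{theorem}\label{thm:main}
  Assume Hypotheses \ref{hp1} and \ref{hp2}, and let $x_0,y_0$ be
  $\mathcal F_0$-measurable $\HH$-valued random variables.
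  \begin{enumerate}
  \item[(i)] Equation \eqref{eq:NL} has a unique $L^1$-mild solution
    $X(\cdot,x_0)$. It has a modification that is c\`adl\`ag in $\HH$.
    For each $t\in[0,T]$ one has
    $\|X(t,x_0)-X(t,y_0)\|_2\le e^{\eta t}\|x_0-y_0\|_2$ almost surely,
    and hence
    \[
      \E\|X(t,x_0)-X(t,y_0)\|_2^2\le e^{2\eta t}\,\E\|x_0-y_0\|_2^2 .
    \]
  \item[(ii)] If $x_0\in L^\infty$ almost surely, or if $s\le5$, then
    $X(\cdot,x_0)$ is also the unique $L^2$-mild solution.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \emph{Regularization.} For each $f=f_j$ the function
  $g(u)=\eta u-f(u)$ is continuous and nondecreasing. For $k\ge1$ let
  $J_k=(\mathrm{id}+g/k)^{-1}$, and let
  $g_k=g\circ J_k=k(\mathrm{id}-J_k)$ be the Yosida approximation of $g$
  on the real line. Since $J_k$ is nondecreasing and $1$-Lipschitz, the
  difference quotients of $g_k$ lie in $[0,k]$. Since $u-J_ku$ has the
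  sign of $g(J_ku)$, we have $|g_k|\le|g|$. Thus $|u-J_ku|\le|g(u)|/k$,
  and $g_k\to g$ locally uniformly.

  Let $F_k$ be the operator defined by the functions
  $f_{j,k}(u)=\eta u-g_k(u)$. Fix a path of $Z$, and let $X_k(\cdot,x)$
  solve \eqref{eq:lip} with $\Phi=F_k$. In what follows Lemma
  \ref{lem:comp} is always used with $\Phi=F_k$.

  \smallskip
  \emph{Bounded data.} Apply \eqref{eq:kato} to $U=X_k$ and $V=Z$, with
  $w=x$ and $h=F_k(Z)$. By Lemma \ref{lem:Z}, both $Z$ and $F_k(Z)$ are
  bounded, uniformly in $k$. Hence
  \begin{equation}\label{eq:bound}
    |X_k(t,x)|\le K\big(1+\TT(t)|x|\big),\qquad x\in\HH,
  \end{equation}
  where $K$ depends on the path but not on $k$, $t$ or $x$. If
  $x\in L^\infty$, all the $X_k$ are therefore bounded by
  $K_1=K(1+\|x\|_\infty)$. Apply \eqref{eq:kato} to $U=X_k$ and $V=X_l$,
  with $w=0$ and $h=F_k(X_l)-F_l(X_l)$. This gives
  \[
    \sup_{t\le T}\|X_k(t)-X_l(t)\|_\infty
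    \le Te^{\eta T}\max_j\sup_{|u|\le K_1}|f_{j,k}(u)-f_{j,l}(u)|
    \longrightarrow0
  \]
  as $k,l\to\infty$. So $X_k$ converges uniformly, and then so does
  $F_k(X_k)$.

  \smallskip
  \emph{Arbitrary data.} Apply the lemma to $U=X_k(\cdot,x)$ and
  $V=X_k(\cdot,y)$, with $w=x-y$ and $h=0$. We obtain
  \begin{gather}
    \|X_k(t,x)-X_k(t,y)\|_2\le e^{\eta t}\|x-y\|_2,\label{eq:dep}\\
    \|F_k(X_k(\cdot,x))-F_k(X_k(\cdot,y))\|_{L^1(Q)}
    \le(1+2\eta Te^{\eta T})\|x-y\|_1.\notag
  \end{gather}
  The maps $x\mapsto(X_k-Z,F_k(X_k))$ from $\HH$ to
  $C([0,T];\HH)\times L^1(Q)$ thus have a common Lipschitz constant.
  They converge on the dense subset $L^\infty$, hence at every
  $x\in\HH$. Let $X=\lim_kX_k$. A subsequence converges almost
  everywhere on $Q$, and $f_{j,k}\to f_j$ locally uniformly, so the
  limit of $F_k(X_k)$ is $F(X)$. Letting $k\to\infty$ in \eqref{eq:lip}
  with $x=x_0$ gives \eqref{eq:mild} for every $t$ and every path. The
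  bounds \eqref{eq:bound} and \eqref{eq:dep} pass to the limit too.

  The process $X(\cdot,x_0)$ is adapted, as a pointwise limit of adapted
  processes. It is c\`adl\`ag and jumps only when $L$ does. Since $L$
  has no fixed jump times, the process of left limits of $X$, with value
  $x_0$ at time $0$, is a predictable modification and an $L^1$-mild
  solution.

  \smallskip
  \emph{Uniqueness.} Let $U$ be any $L^1$-mild solution, and replace it
  by the modification given by the right-hand side of \eqref{eq:mild}.
  By Fubini's theorem, almost every path changes only on a null set of
  times. So, almost surely, \eqref{eq:mild} now holds for all $t$. Apply
  \eqref{eq:kato} to $U$ and $V=X_k(\cdot,x_0)$, with $w=0$ and
  $h=F(U)-F_k(U)$:
  \[
    \|U(t)-X_k(t,x_0)\|_1\le e^{\eta T}\|F(U)-F_k(U)\|_{L^1(Q)} .
  \]
  The right-hand side tends to zero by dominated convergence, because
  $|F(U)-F_k(U)|\le2|F(U)|+2\eta|U|$. Hence $U=X(\cdot,x_0)$, and (i) is
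  proved.

  \smallskip
  \emph{Proof of} (ii). Put $v(t)=\TT(t)|x_0|$, so that $|X|\le K(1+v)$.
  If $x_0$ is bounded, then so are $X$ and $F(X)$. If $s\le5$, then
  \[
    \|F(X(t))\|_2\le K_2\big(1+\|v(t)\|_\infty^4\|x_0\|_2\big),
  \]
  with $K_2$ independent of $t$. For $t>0$ we have $v(t)\in\VV$. The
  inequality $\sup u^2\le\int_0^1u^2+2\int_0^1|uu'|$ on each edge gives
  \[
    \|v(t)\|_\infty^4
    \le C\|x_0\|_2^2\,\big(\|x_0\|_2^2+\fa(v(t),v(t))\big).
  \]
  This is integrable on $(0,T)$, since
  $2\fa(v,v)=-\frac{\dd}{\dd t}\|v\|_2^2$.
\end{proof}

\begin{remark}
  The growth condition on $f_j$ was used only in the case $s\le5$ of
  (ii). Part (i), and part (ii) for bounded data, hold without it.
\end{remark}

We finally show that the restriction in (ii) cannot be removed. The
assumption on $L$ below is satisfied, for instance, by a compound
Poisson process with bounded symmetric jumps, which is admissible in
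\cite{BMZ}.

\begin{proposition}
  Let $s>5$ and $f_j(u)=-|u|^{s-1}u$ for all $j$. Suppose that $L$
  vanishes on $[0,T]$ with positive probability. Then there is
  $x_0\in\HH$ for which \eqref{eq:NL} has no $L^2$-mild solution.
\end{proposition}
\begin{proof}
  Let $x_0(\xi)=\xi^{-1/2}/\log(1/\xi)$ on the interval $(0,e^{-2})$ of
  $\me_1$, and $x_0=0$ elsewhere. This function belongs to $\HH$ and
  decreases on that interval. By uniqueness in Theorem
  \ref{thm:main}(i), it suffices to show that the solution constructed
  above has $\int_0^T\|F(X(t))\|_2\,\dd t=\infty$ when $Z=0$. Below, $c$
  and $C$ are positive constants independent of $t$.

  For small $t>0$ put $M=t^{-1/(s-1)}$, and define $\delta$ by
  $x_0(\delta)=M$. Then
  \[
    t=\delta^{(s-1)/2}\log^{s-1}(1/\delta)=o(\delta^2)
    \qquad\text{as }t\to0,
  \]
  because $s>5$. Let $\psi\in\VV$ be the symmetric tent function of
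  height one supported on $[0,\delta]\subset\me_1$, so that
  $M\psi\le x_0$. The function $U(r)=Me^{-r/t}\TT(r)\psi$ satisfies
  \[
    0\le U\le M,\qquad U=\TT(\cdot)M\psi+\TT*(-U/t),\qquad
    -U/t\le-U^s\le F_k(U).
  \]
  Thus \eqref{eq:W} holds for $W=U-X_k$, with $a\le0$,
  $w=M\psi-x_0\le0$ and $h=-U/t-F_k(U)\le0$. It gives
  $W^+\le\lambda\TT_{-\lambda}*W^+$, so $W^+=0$ by Gronwall's lemma.
  Letting $k\to\infty$ we find $X(t)\ge e^{-1}M\,\TT(t)\psi\ge0$.

  By the spectral theorem, for small $t$,
  \[
    \langle\TT(t)\psi,\psi\rangle\ge\|\psi\|_2^2-t\,\fa(\psi,\psi)
    \ge\mu_1\delta/3-Ct/\delta\ge c\delta .
  \]
  The mean of $X(t)$ over $[0,\delta]$ is therefore at least $cM$.
  Jensen's inequality and $\delta\ge t$ now give
  \[
    \|F(X(t))\|_2\ge cM^s\delta^{1/2}=\frac{c}{t\log(1/\delta)}
    \ge\frac{c}{t\log(1/t)},
  \]
  which is not integrable at $t=0$.
\end{proof}

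\end{document}
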